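\documentclass[noshowpacs,amsmath,amssymb,onecolumn]{revtex4}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\bsig}{\boldsymbol{\sigma}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\MM}{\mathbf{M}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\dist}{\operatorname{dist}}

\theoremstyle{plain}
\newtheorem{Remark}{Remark}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Definition}{Definition}

\begin{document}

\title{The {\em relativistic} Hopfield network at low storage: a short proof of the free-energy formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The relativistic Hopfield model is an associative network of $N$ neurons with cost function $-N\sqrt{1+\mm^2}$, where $\mm$ collects the Mattis overlaps with $P$ independent, uniformly random binary patterns. Agliari, Barra and Notarnicola used one interpolation to show that its low-storage free energy has an infinite volume limit. They used a second one, together with a self-averaging assumption, to express the limit through a self-consistent overlap.
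\newline
Here both results are obtained at once, at every positive temperature and without that assumption. The square root is the length of the vector $(1,\mm)$, so it is approximated by the largest of finitely many linear functions, and each of these describes independent neurons. For fixed $P$, the law of large numbers and a Lagrange multiplier finish the proof. A fractional moment in place of the law of large numbers covers every $P=o(N)$. As complements, we show that the overlaps concentrate on the pure-state solutions when $P=o(N)$, and we recover their high-noise variance when $P$ is fixed.
\end{abstract}

\maketitle

\section{Introduction: the {\em relativistic} network and its free energy}

Since the work of Hopfield \cite{Hopfield} and of Amit, Gutfreund and Sompolinsky \cite{AGS}, statistical mechanics has been a standard way to understand what a neural network can retrieve. The first task, for any new cost function, is to compute the free energy. For the relativistic model, proposed by Barra, Beccaria and Fachechi \cite{BBF}, this task was taken up by Agliari, Barra and Notarnicola \cite{ABN}. Their main result has two parts: the free energy converges to its infimum over the system size \cite[Theorem 1]{ABN}, and the limit has an explicit expression in terms of self-consistent Mattis overlaps \cite[Theorem 2]{ABN}. The purpose of this note is to give a simpler proof of that result.

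The rest of this section recalls the model and the earlier approaches. The two parts are proved for fixed $P$ in Sec.~\ref{sec:2} and at the start of Sec.~\ref{sec:3}, as Theorems \ref{th:1} and \ref{th:2}. Section \ref{sec:3} goes on to extend them to $P=o(N)$ and closes with two complements on the overlaps, on which the free-energy proof does not depend. Conclusions are in Sec.~\ref{sec:4}.

\subsection{The {\em classical} and the {\em relativistic} network in brief}

The network has neurons $\sigma_1,\dots,\sigma_N\in\{-1,+1\}$ and stores $P\geq1$ patterns. Their entries $\xi_i^\mu$ are independent and equal to $\pm1$ with probability $1/2$. We write $\bxi_i=(\xi_i^1,\dots,\xi_i^P)$, and $|\cdot|$ denotes the Euclidean norm of a vector.

\begin{Definition}
The vector of Mattis overlaps and the relativistic Hamiltonian are
\be\label{ham}
\mm:=\frac1N\sum_{i=1}^N\bxi_i\sigma_i,\qquad
H_N(\bsig|\bxi):=-N\sqrt{1+\mm^2}=-N\,|(1,\mm)|.
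\ee
\end{Definition}

The classical Hamiltonian $-N\mm^2/2$ is the first non-constant term in the expansion of (\ref{ham}) at small $\mm$. It is usually linearized by a Gaussian integral. The relativistic one needs no integral, because a norm is already a maximum of linear functions.

\subsection{Statistical mechanical quantities}

Throughout the paper the inverse noise level $\beta>0$ is fixed and there is no external field.

\begin{Definition}
With $\E$ the expectation over the patterns, the partition function and the intensive free energy are
\be
Z_N:=\sum_{\bsig}e^{-\beta H_N(\bsig|\bxi)},\qquad \alpha_N(\beta):=\frac1N\,\E\ln Z_N.
\ee
We denote by $\langle\cdot\rangle$ the Boltzmann average, with weights $e^{-\beta H_N}/Z_N$, and by $\langle\cdot\rangle_{\bxi}$ the uniform average over a single vector $\bxi\in\{-1,+1\}^P$.
\end{Definition}

\subsection{Earlier approaches}

In \cite{ABN}, existence comes from a Guerra--Toninelli interpolation and Fekete's lemma. That step only uses the convexity of the square root, and for fixed $P$ it can be made very short \cite{BCG,Guerra}, but it does not identify the limit. The identification requires a second interpolation, along which the overlaps are assumed to self-average. The Hamilton--Jacobi derivation \cite{BBF} and the later study of correlated patterns \cite{AFM} also rely on self-averaging.

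Unconditional methods are available for related models. For fixed $P$ there is the conditional large deviation theory of Comets \cite{Comets}. For the classical model with $P=o(N)$, the free energy was found by Koch \cite{Koch} and by Shcherbina and Tirozzi \cite{ST}, and the Gibbs states by Bovier, Gayrard and Picco \cite{BGP}. These works use estimates on the norm of the random correlation matrix of the patterns; see \cite{BG} for a review that includes other convex Hamiltonians.

The closest relative of our proof is Guerra's solution of the Curie--Weiss model \cite[Sec.~2]{Guerra}. He bounds the partition function from below by one linearized system, and from above by a sum of such systems, one for each value of the magnetization. Here that would give $(N+1)^P$ random terms, to be controlled uniformly, and an error of order $P\ln N/N$. We instead sum over finitely many {\em directions}, chosen independently of $N$ and of the patterns, so the ordinary law of large numbers applies. Covering the set of possible mean fields is the idea behind the nonlinear large deviation bounds of Chatterjee and Dembo \cite{CD} and Augeri \cite{Augeri}. Computing a norm on a net \cite{Vershynin} and bounding a quenched free energy by a fractional moment \cite{DGLT} are also standard. Our contribution is the short proof that these tools give for (\ref{ham}). It uses no interpolation, sub-additivity, concentration of the overlaps, large deviation principle or random matrix estimate.

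\section{Existence of the infinite volume limit}\label{sec:2}

The plan is to compare the network with the systems obtained by replacing the length of $(1,\mm)$ with its component along a fixed direction. Let $S$ be the unit sphere of $\mathbb{R}^{1+P}$.

\begin{Definition}
For $u=(u_0,\bpsi)\in S$, the one-body partition function and its free energy are
\begin{eqnarray}
Z_N(u)&:=&\sum_{\bsig}e^{\beta N\,u\cdot(1,\mm)}=\prod_{i=1}^N 2e^{\beta u_0}\cosh(\beta\,\bpsi\cdot\bxi_i),\label{one}\\
\phi(u)&:=&\frac1N\,\E\ln Z_N(u)=\ln2+\beta u_0+\langle\ln\cosh(\beta\,\bpsi\cdot\bxi)\rangle_{\bxi}.\label{phi}
\end{eqnarray}
\end{Definition}

An {\em $\eps$-net} of a set is a finite subset $U$ such that every point of the set is within distance $\eps$ of $U$. By compactness, $S$ has one for every $\eps>0$. We will also use the elementary inequality
\be\label{power}
\Big(\sum_k a_k\Big)^s\leq\sum_k a_k^s\qquad(a_k\geq0,\ 0<s\leq1).
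\ee

\begin{Proposition}\label{prop:1}
Let $0<\eps<1$ and let $U$ be an $\eps$-net of $S$. For every $N$ and every choice of the patterns,
\be\label{sandwich}
Z_N\geq\max_{u\in S}Z_N(u),\qquad Z_N^{1-\eps}\leq\sum_{u\in U}Z_N(u).
\ee
\end{Proposition}

\begin{proof}
Put $v=(1,\mm)$. The first bound follows from $|v|\geq u\cdot v$. For the second, a point $u\in U$ within distance $\eps$ of $v/|v|$ satisfies $u\cdot v\geq(1-\eps)|v|$. Hence, by (\ref{power}),
\[
Z_N^{1-\eps}\leq\sum_{\bsig}e^{(1-\eps)\beta N|v|}\leq\sum_{\bsig}\sum_{u\in U}e^{\beta N\,u\cdot v}=\sum_{u\in U}Z_N(u).\qedhere
\]
\end{proof}

\begin{Theorem}\label{th:1}
For every fixed $P$ and every $\beta>0$, the limit $\alpha(\beta):=\lim_{N\to\infty}\alpha_N(\beta)$ exists, and
\be\label{limit}
\alpha(\beta)=\inf_{N}\alpha_N(\beta)=\max_{u\in S}\phi(u).
\ee
\end{Theorem}

\begin{proof}
Taking logarithms and expectations in (\ref{sandwich}) gives, for every $N$,
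\[
\alpha_N(\beta)\geq\max_S\phi,\qquad
(1-\eps)\,\alpha_N(\beta)\leq\frac{\ln\#U}{N}+\E\max_{u\in U}\frac{\ln Z_N(u)}{N}.
\]
By (\ref{one}), $N^{-1}\ln Z_N(u)$ is an average of bounded i.i.d.\ variables, so it converges in $L^1$ to $\phi(u)$. Since $U$ is a fixed finite set, $(1-\eps)\limsup_N\alpha_N(\beta)\leq\max_S\phi$. Now let $\eps\to0$.
\end{proof}

\section{Expression of the infinite volume limit}\label{sec:3}

It remains to write (\ref{limit}) in terms of the overlaps. The self-consistency equation expresses the fact that, at a maximum, the gradient of $\phi$ is normal to the sphere.

\begin{Theorem}\label{th:2}
For every fixed $P$ and every $\beta>0$, each maximizer of $\phi$ on $S$ has the form $(1,\MM)/\sqrt{1+\MM^2}$ with $\MM\in\mathbb{R}^P$. For any such $\MM$,
\be\label{free}
\alpha(\beta)=\ln2+\left\langle\ln\cosh\left(\beta\,\frac{\bxi\cdot\MM}{\sqrt{1+\MM^2}}\right)\right\rangle_{\bxi}+\frac{\beta}{\sqrt{1+\MM^2}},
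\ee
and
\be\label{self}
M_\mu=\left\langle\xi^\mu\tanh\left(\beta\,\frac{\bxi\cdot\MM}{\sqrt{1+\MM^2}}\right)\right\rangle_{\bxi},\qquad\mu=1,\dots,P.
\ee
\end{Theorem}

\begin{proof}
Let $u=(u_0,\bpsi)$ be a maximizer. Then $u_0\geq0$, since otherwise reversing its sign would increase $\phi$. Define $\MM:=\langle\bxi\tanh(\beta\,\bpsi\cdot\bxi)\rangle_{\bxi}$. The gradient of (\ref{phi}) at $u$ is $\beta(1,\MM)$, and by Lagrange's rule it equals $\lambda u$ for some real $\lambda$. The first coordinate shows that $\lambda>0$, so $u=(1,\MM)/\sqrt{1+\MM^2}$. Substituting in (\ref{phi}) gives (\ref{free}), and substituting in the definition of $\MM$ gives (\ref{self}).
\end{proof}

This completes the proof of the main result of \cite{ABN} for fixed $P$.

\subsection{The whole low-storage regime}

Low storage means $P/N\to0$, which allows $P$ to grow. To treat this case we first check that $\alpha(\beta)$ does not depend on $P$, by the familiar concavity argument for $\ln\cosh\sqrt{y}$. Set
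\[
g(y):=\ln\cosh(\beta\sqrt y)\quad(y\geq0),\qquad f(q):=\ln2+\beta\sqrt{1-q}+g(q)\quad(0\leq q\leq1).
\]
The derivative $g'(y)=\beta\tanh(\beta\sqrt y)/(2\sqrt y)$ decreases strictly from $g'(0)=\beta^2/2$, so $g$ and $f$ are strictly concave. Moreover $f'(0)=\beta(\beta-1)/2$ and $f'(1^-)=-\infty$. Thus $f$ has a unique maximizer $q_*\in[0,1)$, which is positive exactly when $\beta>1$. Put $M_*:=\sqrt{q_*/(1-q_*)}$, and let $\mathbf e_1,\dots,\mathbf e_P$ be the coordinate vectors.

\begin{Proposition}\label{prop:2}
For every $P$ we have $\alpha(\beta)=f(q_*)$, and the vectors $\MM$ of Theorem \ref{th:2} form the set
\[
\mathcal M:=\{\pm M_*\mathbf e_\mu:\ \mu=1,\dots,P\}.
\]
\end{Proposition}

\begin{proof}
For $u\in S$ let $q=\bpsi^2$ and $Y=(\bpsi\cdot\bxi)^2$. Expanding the square gives
\be\label{var}
\langle Y\rangle_{\bxi}=q,\qquad \operatorname{Var}Y=2\sum_{\mu\neq\nu}\psi_\mu^2\psi_\nu^2.
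\ee
By Jensen's inequality,
\be\label{jensen}
\phi(u)=\ln2+\beta u_0+\langle g(Y)\rangle_{\bxi}\leq f(q)\leq f(q_*).
\ee
Equality holds throughout if and only if $u_0\geq0$, $q=q_*$ and $Y$ is constant. By (\ref{var}), the last condition means that $\bpsi$ has at most one nonzero entry.
\end{proof}

We now return to Proposition \ref{prop:1} and replace the law of large numbers with a moment bound that is uniform in $P$. Write $K:=e^{\beta^2/2}$.

\begin{Theorem}\label{th:3}
For all $N,P\geq1$, $\beta>0$ and $0<\eps<1$,
\be\label{finite}
\alpha(\beta)\leq\alpha_N(\beta)\leq\frac1{1-\eps}\left(\alpha(\beta)+K\eps+\frac{P+1}{\eps N}\ln\frac3\eps\right).
\ee
Consequently, whenever $P=P(N)=o(N)$, we have $\lim_N\alpha_N(\beta)=\inf_N\alpha_N(\beta)=\alpha(\beta)$, and (\ref{free}) and (\ref{self}) hold for every $\MM\in\mathcal M$.
\end{Theorem}

\begin{proof}
The lower bound is contained in (\ref{limit}). For the upper bound, let $U$ be a maximal subset of $S$ with mutual distances larger than $\eps$. The balls of radius $\eps/2$ around its points are disjoint and lie in a ball of radius $3/2$, so $\#U\leq(3/\eps)^{P+1}$. By maximality, $U$ is an $\eps$-net.

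For $u\in S$, the variable $L=\ln\cosh(\beta\,\bpsi\cdot\bxi)$ is nonnegative and satisfies $\langle e^L\rangle_{\bxi}=\prod_\mu\cosh(\beta\psi_\mu)\leq K$. Comparing power series gives $e^{\eps L}\leq1+\eps L+\eps^2e^L$, hence $\langle e^{\eps L}\rangle_{\bxi}\leq\exp(\eps\langle L\rangle_{\bxi}+K\eps^2)$. The factors in (\ref{one}) are independent, so $\E[Z_N(u)^\eps]\leq e^{\eps N(\phi(u)+K\eps)}$. By (\ref{sandwich}) and (\ref{power}),
\be\label{moment}
\E\big[Z_N^{\eps(1-\eps)}\big]\leq\sum_{u\in U}\E\big[Z_N(u)^\eps\big]\leq(3/\eps)^{P+1}\exp\Big[\eps N\Big(\max_U\phi+K\eps\Big)\Big].
\ee
By Jensen's inequality the left side is at least $e^{\eps(1-\eps)N\alpha_N(\beta)}$, and (\ref{finite}) follows. Since $\alpha(\beta)$ does not depend on $P$, the last claim is obtained by letting $N\to\infty$ and then $\eps\to0$.
\end{proof}

\subsection{Complements: concentration and fluctuations of the overlaps}

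In \cite{ABN} the vector $\MM$ is introduced as the assumed limit of the overlaps. The estimate just proved also justifies this interpretation.

\begin{Proposition}\label{prop:3}
Let $\beta>0$, $\delta>0$ and $P=o(N)$. There is $c>0$ such that, for all large $N$,
\[
\E\big\langle\mathbf 1\{\dist(\mm,\mathcal M)\geq\delta\}\big\rangle\leq e^{-cN}.
\]
\end{Proposition}

\begin{proof}
Abbreviate $\alpha=\alpha(\beta)$. Let $Z_N'$ be the part of $Z_N$ that comes from configurations with $\dist(\mm,\mathcal M)\geq\delta$. For these configurations the direction of $(1,\mm)$ lies in
\be\label{T}
T:=\big\{(1,\xx)/\sqrt{1+\xx^2}:\ \xx\in\mathbb{R}^P,\ \dist(\xx,\mathcal M)\geq\delta\big\}.
\ee
By Lemma \ref{lem:gap} in Appendix A, $\phi\leq\alpha-\gamma$ on $T$, with $\gamma>0$ independent of $P$. Taking $U$ to be a maximal $\eps$-separated subset of $T$, the proofs of the upper bounds (\ref{sandwich}) and (\ref{moment}) apply unchanged to $Z_N'$.

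Also, $u=(\sqrt{1-q_*},\sqrt{q_*}\,\mathbf e_1)$ in (\ref{one}) and (\ref{sandwich}) gives $Z_N\geq e^{N\alpha}$ for every choice of the patterns. Since $Z_N'/Z_N\leq1$,
\[
\E\,\frac{Z_N'}{Z_N}\leq\E\left[\Big(\frac{Z_N'}{Z_N}\Big)^{\eps(1-\eps)}\right]\leq(3/\eps)^{P+1}e^{-\eps N[\gamma-\eps(\alpha+K)]}.
\]
Choose $\eps\in(0,1)$ with $\eps(\alpha+K)\leq\gamma/2$ and use $P=o(N)$.
\end{proof}

\begin{Remark}
For $\beta>1$ the set $\mathcal M$ cannot be replaced by a single vector, because $M_*>0$ and the law of $\mm$ is symmetric under $\mm\mapsto-\mm$. In that region the self-averaging assumption of \cite{ABN} has to be read as concentration on $\mathcal M$.
\end{Remark}

For $\beta\leq1$ we have $\mathcal M=\{0\}$, so the centered and rescaled overlap is $\hat m_1:=\sqrt N\,m_1$. Its variance, stated in \cite[Theorem 3]{ABN}, follows from Proposition \ref{prop:3} by averaging over one neuron at a time, as in Callen's identity \cite{Callen}.

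\begin{Theorem}\label{th:4}
Let $P$ be fixed. As $N\to\infty$, $\E\langle\hat m_1^2\rangle$ tends to $1/(1-\beta)$ if $0<\beta<1$, and to infinity if $\beta=1$.
\end{Theorem}

\begin{proof}
The patterns are exchangeable, so $\chi_N:=\E\langle N\mm^2\rangle=P\,\E\langle\hat m_1^2\rangle$. The quantity $y_i:=\bxi_i\cdot\mm-P\sigma_i/N$ does not depend on $\sigma_i$, and $N\mm^2=P+\sum_i\sigma_iy_i$. Let $\mm_{i,\pm}$ be the overlap with $\sigma_i$ set to $\pm1$, so that $\mm_{i,+}^2-\mm_{i,-}^2=4y_i/N$. Averaging $\sigma_i$ conditionally on the other neurons gives
\be\label{callen}
\chi_N=P+\E\Big\langle\sum_iy_i\tanh h_i\Big\rangle,\qquad
h_i=\frac{2\beta y_i}{\sqrt{1+\mm_{i,+}^2}+\sqrt{1+\mm_{i,-}^2}}.
\ee
With $C_{\mu\nu}:=N^{-1}\sum_i\xi_i^\mu\xi_i^\nu$, whose diagonal entries are $1$, we also have
\[
\sum_iy_i^2=N\,\mm\cdot C\mm-2P\,\mm^2+P^2/N.
\]

Fix $0<\delta<1$ and let $N\geq1/\delta$. The constants in $O(\cdot)$ below depend only on $P$. Consider the event that $|\mm|\leq\delta$ and $|C_{\mu\nu}|\leq\delta$ for all $\mu\neq\nu$. On this event $y_i$ and $|\mm_{i,\pm}|$ are $O(\delta)$, so
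\[
\sum_iy_i\tanh h_i=(\beta+O(\delta))\sum_iy_i^2=\beta N\mm^2+O(\delta)(1+N\mm^2).
\]
The complementary event has probability $o(1/N)$ under $\E\langle\cdot\rangle$, by Proposition \ref{prop:3} and by Markov's inequality with $\E\,C_{\mu\nu}^4\leq3/N^2$ for $\mu\neq\nu$. Both $\sum_iy_i\tanh h_i$ and $N\mm^2$ are always $O(N)$, so that event contributes $o(1)$. Thus (\ref{callen}) becomes
\[
(1-\beta)\chi_N-P=O(\delta)(1+\chi_N)+o(1).
\]
Since $\delta$ is arbitrary, $[(1-\beta)\chi_N-P]/(1+\chi_N)\to0$, which gives both claims.
\end{proof}

\section{Conclusions and perspectives}\label{sec:4}

The relativistic cost function is, up to sign, a Euclidean norm. Its partition function can therefore be bounded on both sides by those of independent neurons, as in (\ref{sandwich}). For $P=o(N)$, this one comparison yields the existence of the limiting free energy, its equality with the infimum, and its value. The overlaps then concentrate on $\mathcal M$, which reduces to the origin exactly for $\beta\leq\beta_c=1$.

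The argument does not determine the free energy at high storage, where $P/N$ has a positive limit and the last term of (\ref{finite}) no longer vanishes. For the classical network, that regime is the subject of the recent preprints \cite{BD,Ali}.

\section*{Appendix A: a gap that is uniform in the number of patterns}

The following lemma is used only for Proposition \ref{prop:3}. For fixed $P$ it follows at once from Proposition \ref{prop:2} by compactness.

\begin{Lemma}\label{lem:gap}
For all $\beta,\delta>0$ there is $\gamma>0$ such that, for every $P$, we have $\phi\leq\alpha(\beta)-\gamma$ on the set $T$ defined in (\ref{T}).
\end{Lemma}

\begin{proof}
Otherwise there is a sequence of points $u=(1,\xx)/\sqrt{1+\xx^2}\in T$, possibly in varying dimensions, along which $\phi(u)\to f(q_*)$. All limits below are taken along this sequence. By (\ref{jensen}), $q\to q_*$ and $\langle g(Y)\rangle_{\bxi}\to g(q_*)$.

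The function $D(y):=g(q_*)+g'(q_*)(y-q_*)-g(y)$ is strictly convex on $[0,\infty)$ and attains its minimum $0$ at $q_*$. Since $\langle D(Y)\rangle_{\bxi}\to0$, we get $Y\to q_*$ in probability. The bound $\langle\cosh\sqrt Y\rangle_{\bxi}=\prod_\mu\cosh\psi_\mu\leq e^{1/2}$ keeps $\langle Y^4\rangle_{\bxi}$ bounded, so $\operatorname{Var}Y\to0$.

Put $r=\max_\mu\psi_\mu^2$. By (\ref{var}),
\[
\operatorname{Var}Y=2\Big(q^2-\sum_\mu\psi_\mu^4\Big)\geq2q(q-r)\geq2(q-r)^2.
\]
Hence the largest $\psi_\mu^2$ tends to $q_*$, and the sum of the others tends to $0$. Since $\xx=\bpsi/\sqrt{1-q}$ and $q_*<1$, it follows that $\dist(\xx,\mathcal M)\to0$, contradicting the definition of $T$.
\end{proof}

\end{document}
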